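\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{mathptmx}
\usepackage{microtype}

\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\rm op}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\wK}{\widehat{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Regarding a Theorem of Moore and Russell:\\A Proof by Coupon Collecting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite group $K$ with trivial center and a positive integer $t$. Moore and Russell refuted a conjecture of Wigderson by showing that a Plancherel-random irreducible representation of $K^n$, averaged over $t$ uniformly random elements, has operator norm $1$ with probability tending to $1$ as $n \to \infty$. We give a simpler proof of their theorem, including its quantitative bound, that uses neither characters nor second moments.
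\end{abstract}

\section{Introduction}

In any finite group $G$, a set of $O(\log |G|)$ random elements is likely to give an expanding Cayley graph~\cite{AR94}, and in $\mathsf{SL}_2(\mathbb{F}_p)$ two are enough~\cite{BG08}. Wigderson~\cite{W10} conjectured that a bounded number is always enough if we look at one representation at a time. That is, there should be absolute constants $t$ and $\epsilon > 0$ with
\begin{equation}
\label{eq:conjecture}
\Exp_{g_1,\ldots,g_t \in G} \opnorm{ \frac{1}{t} \sum_{m=1}^t \rho(g_m) } \le 1-\epsilon
\end{equation}
for every finite group $G$ and every nontrivial irreducible representation $\rho$ of $G$.

Moore and Russell~\cite{MR10} disproved this. They take $G = K^n$, where $K \ne \{1\}$ has trivial center, draw $\rho$ from the Plancherel measure, and let $H$ be generated by $t$ random elements. Their theorem bounds the probability that
\begin{equation}
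\label{eq:xh}
X_H = \frac{\dim \{ w : \rho(h) w = w \text{ for all } h \in H \}}{\dim \rho}
\end{equation}
is zero. When $X_H > 0$, the average in~\eqref{eq:conjecture} fixes a nonzero vector and so has norm $1$. Their proof finds the mean and variance of $X_H$ from the characters of the one-sided and two-sided regular representations. It then bounds the order of $H$ and the supports and conjugacy classes of its elements, and applies Chebyshev's inequality twice.

A later version by Lovett, Moore, and Russell~\cite{LMR15} keeps this proof. It adds a shorter character argument for the single representation $\sigma \otimes \cdots \otimes \sigma$, when $K$ has a faithful irreducible representation $\sigma$. Zhao~\cite{Z17} gave a short counterexample of another kind, in the affine group of $\mathbb{F}_p$, where every set of $o(\log\log |G|)$ elements gives norm $1-o(1)$. Neither of these shorter arguments treats a random representation of $K^n$.

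We prove the full theorem by writing down a fixed vector, namely the sum over $H$ of the translates of a product vector. To see that this sum is nonzero, we arrange for one linear functional to vanish on all of its terms but one. Each tensor factor can be made to contribute a zero at one element of $K$, provided that this element does not act there as a scalar. Having enough zeros is then a coupon collector's problem with fewer than $|K|^{t+1}$ coupons, and a single union bound solves it.

Besides the setting, we take from~\cite{MR10} the observation that two coordinates which agree on the generators of $H$ agree on all of $H$. Multiplying matrix coefficients to isolate one group element is also an old idea. It is a standard way to prove Burnside's theorem that every irreducible representation occurs in some tensor power of a faithful one; see Steinberg~\cite{S62} and Brauer~\cite{B64} for related arguments.

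\paragraph{Notation; representations of direct powers}
Representations are complex, finite-dimensional, and unitary. We write $\wG$ for the irreducible representations of $G$ up to isomorphism, and $d_\rho$ for the dimension of $\rho$. We need only two textbook facts~\cite[\S 2.4, \S 3.2]{Serre}. The first is that
\[
\sum_{\rho \in \wG} d_\rho^2 = |G| \, ,
\]
so that the weights $d_\rho^2/|G|$ form a probability distribution, the \emph{Plancherel measure}. The second is that the irreducible representations of $K^n$ are the products $\rho = \rho_1 \otimes \cdots \otimes \rho_n$ with $\rho_i \in \wK$, each occurring once. Dimensions multiply, so a Plancherel-random $\rho$ has independent Plancherel-random factors. Finally, $\pi_i(\vec{h})$ denotes the $i$th coordinate of $\vec{h} \in K^n$.

\section{A fixed vector}

This section involves no randomness, and $K$ may be any finite group.

\begin{lemma}
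\label{lem:fixed}
Let $H$ be a subgroup of $K^n$, let $\rho = \rho_1 \otimes \cdots \otimes \rho_n$, and let $z_1, \ldots, z_n \in K$. Suppose that for every $\vec{h} \in H \setminus \{\vec{1}\}$ there is an $i$ such that $\pi_i(\vec{h}) = z_i$ and $\rho_i(z_i)$ is not a scalar matrix. Then $X_H > 0$.
\end{lemma}

\begin{proof}
If $\rho_i(z_i)$ is not scalar, some nonzero vector $v_i$ is not an eigenvector of it. Then $v_i$ and $\rho_i(z_i) v_i$ are linearly independent, so there is a linear functional $\lambda_i$ with
\[
\lambda_i(v_i) = 1 \quad\text{and}\quad \lambda_i\bigl( \rho_i(z_i) v_i \bigr) = 0 \, .
\]
For the other $i$, take any $v_i$ and $\lambda_i$ with $\lambda_i(v_i) = 1$. The vector
\[
w = \sum_{\vec{h} \in H} \rho(\vec{h}) (v_1 \otimes \cdots \otimes v_n)
\]
is fixed by $H$, and
\[
(\lambda_1 \otimes \cdots \otimes \lambda_n)(w)
= \sum_{\vec{h} \in H} \prod_{i=1}^n \lambda_i\bigl( \rho_i(\pi_i(\vec{h})) v_i \bigr) = 1 \, ,
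\]
since the identity contributes $1$ and every other term has a zero factor. Hence $w \ne 0$.
\end{proof}

\section{Random subgroups of $K^n$ and the main theorem}

We now let $H$ and $\rho$ be random.

\begin{theorem}
\label{thm:main}
Let $K$ be a finite group of order $k$ with trivial center, let $n, t \ge 1$, and put $G = K^n$. Draw $\vec{h}_1, \ldots, \vec{h}_t$ uniformly from $G$ and $\rho$ from the Plancherel measure on $\wG$, all independently, and put $H = \langle \vec{h}_1, \ldots, \vec{h}_t \rangle$. Then
\begin{equation}
\label{eq:coupon}
\Pr[X_H = 0] \le k^{t+1} \exp\left( -\frac{2n}{3k^{t+1}} \right) ,
\end{equation}
and, for every $\alpha$ with $2k^t \le \alpha \sqrt{n}$,
\begin{equation}
\label{eq:mr}
\Pr[X_H = 0] \le \frac{2\alpha}{\sqrt{n}} + \left( 2^{-1/\alpha} k^{\alpha} \right)^{\sqrt{n}} .
\end{equation}
Moreover, there is a fixed $\rho \in \wG$, nontrivial if $k > 1$, for which
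\[
\Pr_{\vec{h}_1, \ldots, \vec{h}_t} \left[ \, \opnorm{ \frac{1}{t} \sum_{m=1}^t \rho(\vec{h}_m) } < 1 \right]
\]
obeys the same two bounds.
\end{theorem}

The bound~\eqref{eq:mr}, together with its version for a fixed $\rho$, is Theorem~1 of~\cite{MR10}.\footnote{The last step of the proof in~\cite{MR10} replaces $4k^{2t}/n$ by $2\alpha/\sqrt{n}$, although the hypothesis only bounds it by $\alpha^2$. The statement is unaffected: we prove~\eqref{eq:mr} exactly as it is stated there.} For fixed $K \ne \{1\}$ and fixed $t$, the bound~\eqref{eq:coupon} is exponentially small in $n$, so~\eqref{eq:conjecture} fails. It is still at most $n^{-1/3}$ when $n \ge 2$ and $k^{t+1} \le n/(2 \ln n)$. Thus, for fixed $K$, it allows $t = (1-o(1)) \log_k n$, about twice as many elements as~\eqref{eq:mr} does. This range was obtained in~\cite{LMR15} for the representation $\sigma \otimes \cdots \otimes \sigma$ mentioned above.

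To use Lemma~\ref{lem:fixed} we need a supply of matrices that are not scalar. This is the only place where the center of $K$ matters.

\begin{lemma}
\label{lem:scalar}
Let $K$ be a finite group with trivial center, let $g \in K \setminus \{1\}$, and draw $\sigma$ from the Plancherel measure on $\wK$. Then $\sigma(g)$ is scalar with probability at most $1/3$.
\end{lemma}

\begin{proof}
Let $N$ be the intersection of the kernels of those $\sigma \in \wK$ for which $\sigma(g)$ is scalar. These $\sigma$ are distinct irreducible representations of $K/N$, so their total mass is at most $|K/N|/|K| = 1/|N|$. Now $N$ contains every commutator $g x g^{-1} x^{-1}$ and $g$ is not central, so $|N| \ne 1$. A normal subgroup of order two is central, so $|N| \ne 2$.
\end{proof}

It remains to collect the coupons.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k = 1$ the probabilities in question are zero, so assume $k \ge 2$. Write $\rho = \rho_1 \otimes \cdots \otimes \rho_n$ and $\vec{s}(i) = (\pi_i(\vec{h}_1), \ldots, \pi_i(\vec{h}_t))$. Draw $z_1, \ldots, z_n \in K$ uniformly, independently of each other and of everything else. A \emph{coupon} is a pair $(\vec{s}, g)$ with $\vec{s} \in K^t$ and $g \in K \setminus \{1\}$. Coordinate $i$ \emph{collects} this coupon if
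\[
\vec{s}(i) = \vec{s} \, , \qquad z_i = g \, , \qquad \text{and} \qquad \rho_i(g) \text{ is not scalar.}
\]
By Lemma~\ref{lem:scalar}, this happens with probability at least $2/(3k^{t+1})$, independently for each $i$. If $B$ is the event that some coupon is never collected, the union bound gives
\begin{equation}
\label{eq:bad}
\Pr[B] \le k^{t+1} e^{-y} \, , \qquad \text{where } y = \frac{2n}{3k^{t+1}} \, .
\end{equation}

Suppose that every coupon is collected, and let $\vec{h} \in H \setminus \{\vec{1}\}$. Choose $j$ with $\pi_j(\vec{h}) \ne 1$, and let $i$ collect the coupon $(\vec{s}(j), \pi_j(\vec{h}))$. As $\vec{s}(i) = \vec{s}(j)$, the homomorphisms $\pi_i$ and $\pi_j$ agree on the generators of $H$, and therefore on $\vec{h}$. So $\pi_i(\vec{h}) = \pi_j(\vec{h}) = z_i$, and $\rho_i(z_i)$ is not scalar. Lemma~\ref{lem:fixed} now gives $X_H > 0$. Thus $\Pr[X_H = 0] \le \Pr[B]$, which proves~\eqref{eq:coupon}.

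Passing to~\eqref{eq:mr} is arithmetic. We may assume $\alpha^2 \log_2 k < 1$, since otherwise the second term of~\eqref{eq:mr} is at least $1$. Then $n \ge 4k^{2t}/\alpha^2 \ge 4k^{2t} \log_2 k$, so $y \ge \frac{8}{3} k^{t-1} \log_2 k \ge \frac{8}{3} t \log_2 k$. Hence $k^{t+2} \le k^{3t} \le 2^{9y/8} \le e^{4y/5}$. Since $e^{y/5} \ge ey/5 \ge y/2$, we get from~\eqref{eq:bad} that
\[
\Pr[B] \le \frac{e^{-y/5}}{k} \le \frac{2}{ky} = \frac{3k^t}{n} \le \frac{2\alpha}{\sqrt{n}} \, .
\]

Finally, fix a $\rho$ that minimizes $\Pr[B \mid \rho]$, so that $\Pr[B \mid \rho] \le \Pr[B]$. We may take $\rho$ to be nontrivial, because this conditional probability is $1$ for the trivial representation. Outside $B$, the unitary operators $\rho(\vec{h}_1), \ldots, \rho(\vec{h}_t)$ have a common nonzero fixed vector, so their average has norm $1$.
\end{proof}

\end{document}
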